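# On a Short Proof of Input-to-State Stability for Grid-Forming Converters under DC-side Current Limitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samanta and Chaudhuri established input-to-state stability (ISS) for a two-state reduced model of a synchronous generator (SG) and a matching-controlled grid-forming converter (GFC) with limited dc current. A shorter, elementary proof is given. Adding the two state equations produces a stable first-order filter, driven by the variable that the usual energy function dissipates. One linear differential inequality then gives exponential decay and a linear gain for every bounded, piecewise continuous load variation, including those that exceed the converter's headroom. The argument extends to the center-of-inertia model with a common turbine time constant. Direct proofs of the companion dc voltage results for droop-type converters are included, under the original assumptions.

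## I. Introduction

A GFC fed by a renewable source can draw only a limited dc current, and its behavior at that limit depends on its controller. Tayyebi et al. [2] observed in simulation that a large load increase can deplete the dc link under droop, virtual synchronous machine and dispatchable virtual oscillator control, whereas matching control rides through. Samanta and Chaudhuri [1] called these two groups class-A and class-B and analyzed them on reduced models based on [2], [3]. They continued the study in [4]. We take the main result of [1] to be its Theorem III.5, the ISS theorem for class-B converters.

The proof in [1] uses an energy function whose frequency damping comes from the converter alone. Since this damping saturates, the proof needs a hyperbolic tangent bound, a case distinction and the ISS-Lyapunov theorem [5, Thm. 4.19]. Its gain is finite only for load variations below the headroom.

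Other routes are available. The model is a Lur'e system, so one can turn to ISS versions of the circle criterion [6]–[8], which leaves the work to a general theorem. One can also modify the energy function [9], for instance by small cross terms, as is done for frequency control in [10]. Our proof uses a known idea of this second kind: add to the energy a function that expresses detectability from the dissipated variable [11], [12]. What we contribute is the observation that, in this model, such a function comes from adding the two equations.

This paper has two aims: (1) to prove the class-B theorem by this observation, without invoking any stability theorem; and (2) to give direct proofs of the class-A results as well. The main proof is that of Theorem 3 in Section III-B, and it depends on nothing else in the paper. All results concern the reduced models of [1].

## II. Reduced-Order Models of the Two Classes

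We take the models from [1] and shorten the notation. All parameters are positive, inputs are piecewise continuous, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{sat}(s,A)=\max\{-A,\min\{s,A\}\}$.

### A. Class-A GFCs

The dc voltage $x$ responds to the delivered power $u$ according to

$$C\dot x=-Gx+\operatorname{sat}\big(k_c(x^*-x),I\big)-\frac ux,\qquad 0<x<\tilde x:=\frac{k_cx^*}{k_c+G}. \tag{1}$$

Here $C$ is the dc capacitance, $G$ the loss conductance, $k_c$ the voltage gain, $x^*$ the reference and $I$ the current limit. On this interval, (1) reads

$$Cx\dot x=F(x)-u,\qquad F(x)=\min\{(k_c+G)x(\tilde x-x),\ x(I-Gx)\}. \tag{2}$$

The two branches meet at $x_m=x^*-I/k_c$. We adopt the standing "typical case" of [1], in which $F$ peaks at $x_m\in(\tilde x/2,\tilde x)$. A constant load $\bar u\in(0,F(x_m))$ then has two equilibria, $\bar x_2<x_m<\bar x_1$.

### B. Class-B GFCs

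Let $\omega$ be the frequency deviation, $P$ the turbine power deviation and $-w$ the load deviation. With $z=(\omega,P)$, the model [1, eq. (5)] is

$$M\dot\omega=P-\sigma(\omega)+w,\qquad \tau\dot P=-P-d\omega, \tag{3}$$

where $\sigma(\omega)=\operatorname{sat}(k\omega,\bar P)$. In the notation of [1], $M=2H_g$, $\tau=\tau_g$, $d=d_{pg}$, $k=d_{pc}$, and $\bar P=\underline P_c^{\max}$ is the headroom. The right-hand side is globally Lipschitz in $z$, so solutions are unique and exist for all time.

For $0<\theta<1$ and $0\le W<\theta\bar P$, the gain in [1] is built from

$$\chi_1(W)=\frac{\bar P}{k}\tanh^{-1}\frac{W}{\theta\bar P},\qquad \chi_2(W)=\Big(\frac{dW}{\theta}\,\chi_1(W)\Big)^{1/2}.$$

## III. Stability Analysis under the DC-side Current Limit

We treat, in order, the region of attraction (ROA) and the input-output stability of class-A GFCs, and the ISS of class-B GFCs.

### A. Stability of Class-A GFCs

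The assumptions of Section II-A are in force.

**Theorem 1** ([1, Thm. III.1]). *For $u=\bar u$, the equilibrium $\bar x_1$ is asymptotically stable, and its ROA in $(0,\tilde x)$ is $(\bar x_2,\tilde x)$.*

*Proof.* As a minimum of two strictly concave functions, $F$ is strictly concave. By (2), $\dot x$ is therefore positive between $\bar x_2$ and $\bar x_1$, and negative outside $[\bar x_2,\bar x_1]$. A solution starting in $(\bar x_2,\tilde x)$ moves monotonically toward $\bar x_1$, which gives stability. Its limit is an equilibrium, hence is $\bar x_1$. A solution starting in $(0,\bar x_2]$ never increases. ∎

**Theorem 2** ([1, Thm. III.2]). *Put $y=x-\bar x_1$, $v=u-\bar u$ and $\mu=G+k_c-\bar u/(\bar x_1x_m)$. Then $\mu>0$. Suppose that $[\bar x_1-r,\bar x_1+r]\subset[x_m,\tilde x)$, $|y(0)|\le r$, and $|v|\le\mu x_mr$ on $[0,T]$. For $1\le p\le\infty$,*

$$\|y\|_{\mathcal L_p[0,T]}\le\frac{\|v\|_{\mathcal L_p[0,T]}}{\mu x_m}+\Big(\frac{C}{p\mu}\Big)^{1/p}|y(0)|,$$

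*where the coefficient of $|y(0)|$ is $1$ for $p=\infty$.*

*Proof.* Since $\bar u=(k_c+G)\bar x_1(\tilde x-\bar x_1)$, we have $\mu=(k_c+G)(x_m+\bar x_1-\tilde x)/x_m>0$. For $x\in[x_m,\tilde x)$, subtracting the equilibrium equation from (1) gives

$$C\dot y=-\alpha y-\frac vx,\qquad \alpha=G+k_c-\frac{\bar u}{\bar x_1x}\ge\mu.$$

Thus $\dot y\le0$ at $y=r$ and $\dot y\ge0$ at $y=-r$. The vector field is locally Lipschitz, so $y$ stays in $[-r,r]$. Variation of constants yields

$$|y(t)|\le e^{-\mu t/C}|y(0)|+\frac1{Cx_m}\int_0^te^{-\mu(t-s)/C}|v(s)|\,ds. \tag{4}$$

Take $\mathcal L_p$ norms and apply Young's inequality $\|f*h\|_p\le\|f\|_1\|h\|_p$. ∎

*Remark.* For $v=0$, the interval $[x_m,\tilde x)$ is invariant by the proof of Theorem 1, so (4) gives exponential stability there [1, Cor. III.1.1]. The instability criterion [1, Thm. III.3] is read off from (2): if $F<\bar u$ on an interval immediately to the left of an equilibrium, solutions starting there decrease until they leave it. This happens when $\bar u=F(x_m)$ and the two equilibria merge. These arguments use only (1), so they apply to each class-A GFC of a larger system, with its delivered power as input.

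### B. Stability of Class-B GFCs

The following theorem contains [1, Thm. III.5]. For $w=0$ it also contains the global asymptotic stability of [1, Lemma III.4].

**Theorem 3.** *There are $K,\lambda,g>0$, depending only on $M,\tau,d,k$, such that every solution of (3) with $W:=\sup_{t\ge t_0}|w(t)|<\infty$ satisfies*

$$\|z(t)\|\le Ke^{-\lambda(t-t_0)/2}\|z(t_0)\|+gW,\qquad t\ge t_0. \tag{5}$$

*In particular, (3) is ISS. If $0<\theta<1$ and $W<\theta\bar P$, the term $gW$ may be replaced by $c\max\{\chi_1(W),\chi_2(W)\}$ with $c=\theta kg$.*

*Proof.* Write $\sigma(\omega)=\kappa(t)\omega$ with $0\le\kappa(t)\le k$, and set

$$E=Md\omega^2+\tau P^2,\qquad \xi=M\omega+\tau P,\qquad L=(d+k)\tau^2/M.$$

Differentiating $E$, and adding the two equations in (3), we get

$$\dot E=-2P^2-2d\kappa\omega^2+2d\omega w,\qquad \dot\xi=\frac{d+\kappa}{M}(\tau P-\xi)+w. \tag{6}$$

Since $2\xi(\tau P-\xi)\le\tau^2P^2-\xi^2$, the second equation gives $\frac{\mathrm d}{\mathrm dt}\xi^2\le LP^2-\frac dM\xi^2+2\xi w$. Hence $V=\xi^2+LE$ satisfies

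$$\dot V\le-\Big(\frac dM\xi^2+LP^2\Big)+2(\xi+Ld\omega)w. \tag{7}$$

Both $V$ and the first bracket are fixed positive definite quadratic forms in $z$, and $\xi+Ld\omega$ is a fixed linear form. So there are constants $\lambda,b>0$ with

$$\dot V\le-2\lambda V+2bW\sqrt V\le-\lambda V+b^2W^2/\lambda.$$

Integration gives $V(t)\le e^{-\lambda(t-t_0)}V(t_0)+(bW/\lambda)^2$. Taking square roots proves (5), because $\sqrt V$ is a norm on $\mathbb R^2$. Finally, $\tanh^{-1}s\ge s$ on $[0,1)$ gives $W\le\theta k\chi_1(W)$. ∎

The theorem in [1] asserts that some $c>0$ works, so it is now fully proved. The proof in [1] also arrives at a particular value, which in our notation is

$$c_0=\big(\max\{Md,\tau\}/\min\{Md,\tau\}\big)^{1/2}.$$

The following optional supplement recovers that value too, with exponential decay and a gain that is no larger. Its second half sharpens the energy argument of [1].

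**Corollary 3.1.** *If $W<\bar P$, then (5) holds with $gW$ replaced by $c_0\rho$, where $\rho=W\max\{1/k,\sqrt{d/k}\}$. If $W<\theta\bar P$, then $\rho\le\theta\max\{\chi_1(W),\chi_2(W)\}$.*

*Proof.* Let $z^0$ solve (3) with the same input and $z^0(t_0)=0$. The difference quotients of $\sigma$ lie in $[0,k]$. So $z-z^0$ solves (3) with zero input and with $\sigma(\omega)$ replaced by $\kappa(t)\omega$ for some $\kappa(t)\in[0,k]$. The proof of Theorem 3 gives $\|z(t)-z^0(t)\|\le Ke^{-\lambda(t-t_0)/2}\|z(t_0)\|$.

Now write $z^0=(\omega,P)$. Whenever $\dot E\ge0$ along $z^0$, (6) gives $P^2\le d|\omega|(W-|\sigma(\omega)|)$, and so $|\sigma(\omega)|\le W<\bar P$. As $|\sigma(\omega)|\ge\min\{k|\omega|,\bar P\}$, it follows that $k|\omega|\le|\sigma(\omega)|\le W$. Therefore

$$\|z^0\|^2\le|\omega|\Big(\frac1k\,k|\omega|+d\,(W-k|\omega|)\Big)\le\frac{W^2}{k}\max\Big\{\frac1k,d\Big\}=\rho^2.$$

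Thus $E$ decreases whenever it exceeds $\max\{Md,\tau\}\rho^2$. It starts at zero, so it never exceeds that level, and $\|z^0\|\le c_0\rho$. The triangle inequality proves the first claim. The second follows from $\chi_1(W)\ge W/(\theta k)$ and the definition of $\chi_2$. ∎

Next, consider several SGs with a common turbine time constant, together with $n$ class-B GFCs. The center-of-inertia model [1, eq. (8)] is (3) with aggregated $M$, $d$ and $w$, and with $\sigma(\omega)=\sum_{i=1}^n\operatorname{sat}(k_i\omega,\bar P_i)$.

**Corollary 3.2** (cf. [1, Lemma III.6 and Cor. III.6.1]). *This model satisfies (5), with $k=\sum_ik_i$. For any index $j$ and $W<\theta n\bar P_j$, the term $gW$ may be replaced by $c\max\{\chi_1(W),\chi_2(W)\}$. Here $c=\theta nk_jg$, and $\chi_1,\chi_2$ are formed with $(nk_j,n\bar P_j)$ in place of $(k,\bar P)$.*

*Proof.* Again $\sigma(\omega)=\kappa(t)\omega$ with $0\le\kappa(t)\le k$, so the proof of (5) is unchanged. Also $W\le\theta nk_j\chi_1(W)$. ∎

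If converter $j$ has both the smallest gain and the smallest headroom, then $|\sigma(\omega)|\ge\min\{nk_j|\omega|,n\bar P_j\}$. The proof of Corollary 3.1 then allows $c=c_0$ here as well.

### C. Remarks on the Assumptions

1. *Shape of the limiter:* Estimate (5) uses only $0\le\kappa(t)\le k$. It therefore also holds with asymmetric limits, a deadband or zero headroom.

2. *Generator reserve:* As in [1], the turbine has no power limit. This is why arbitrarily large bounded load variations are admissible in (3).

3. *Model reduction:* Model (3) identifies the converter and generator frequencies. It omits dc-link inertia, network dynamics and ac current limits. We make no claim for models that retain these effects.

## IV. Discussion of the Results

The energy $E$ is a constant multiple of the Lyapunov function in [1]. The only added ingredient is $\xi$, which is, up to scale, the classical Liénard variable of the unforced system. By (6), the energy dissipates $P$ whatever the converter does, and $\xi$ follows $\tau P$ through a stable filter. Since $P$ and $\xi$ determine the state, no lower bound on the converter's damping is needed beyond its sign. The table shows what this removes.

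| Step | Proof in [1] | Proof of Theorem 3 |
|---|---|---|
| Saturation | Bounded below by $\tanh$, which is then inverted | $0\le\kappa\le k$ |
| Dissipation | Split into fractions $\theta$ and $1-\theta$, with two cases in the state | One inequality, (7), valid everywhere |
| Passage to trajectories | ISS-Lyapunov theorem | Integrating factor |
| Transient bound | Unspecified $\mathcal{KL}$ function | Exponential |
| Inputs with finite gain | $W<\theta\bar P$ | All $W<\infty$ |

The last row also settles a point that [1] asserts without proof, namely the passage to inputs of arbitrary size. The energy inequality alone cannot supply it: for constant $w>\bar P$, (6) gives $\dot E>0$ at every state $(\omega,0)$ with $\omega>0$.

We do not claim the qualitative strengthening as new to absolute stability theory. The linear part of (3) has the stable, positive real transfer function $(\tau s+1)/(M\tau s^2+Ms+d)$, which places it in the setting of [6]–[8]. None of that theory is used above.

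## V. Conclusion

ISS of the reduced class-B model follows from its energy balance and the sum of its two equations. The resulting estimate is exponential, has linear gain, and holds for every bounded, piecewise continuous load variation. For class-A converters with the typical characteristic, the ROA follows from concavity, and the small-signal $\mathcal L_p$ bound follows from variation of constants.

## Appendix

The constants in Theorem 3 can be made explicit. Let $D=\frac dM\xi^2+LP^2$. Then

$$\xi^2\le\frac MdD,\qquad L\tau P^2\le\tau D,\qquad Md\omega^2=\frac dM(\xi-\tau P)^2\le2D.$$

Hence $V\le(M/d+\tau+2L)D$. Cauchy–Schwarz gives $(\xi+Ld\omega)^2\le(1+Ld/M)V$. Also $v_1\|z\|^2\le V\le v_2\|z\|^2$, with $v_1=L\min\{Md,\tau\}$ and $v_2=M^2+\tau^2+L\max\{Md,\tau\}$. One admissible, unoptimized choice is therefore

$$\lambda=\frac1{2(M/d+\tau+2L)},\qquad b=\sqrt{1+\frac{Ld}M},\qquad K=\sqrt{\frac{v_2}{v_1}},\qquad g=\frac b{\lambda\sqrt{v_1}}.$$
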